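\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\one}{\mathbf 1}

\title{Threshold Harvesting under Quotas:\\ Sharp Conditions for Finite and Infinite Horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the harvesting of a positive recurrent linear diffusion, under mild boundary conditions, when the harvesting rate is capped by a function of the biomass. For a unimodal drift, and under further hypotheses, Ekstr\"om, Mata and Saarinen proved that a threshold strategy maximizes the long-run yield. We show that for a unimodal drift, time-dependent thresholds achieve the supremum on every finite horizon, the reward being the harvest plus the remaining stock. If the ergodic value exceeds the drift at zero, as it always does without immigration, then an optimal threshold exists, stays in an explicit compact interval, and converges to the ergodic threshold. For positive quotas that cannot cause extinction, unimodality of the drift is also necessary for a threshold to be optimal on a finite horizon. For the ergodic problem a weaker condition is decisive: thresholds achieve the supremum for every quota if and only if the yield of a reflecting barrier is a unimodal function of the barrier. The quota need only be measurable and locally bounded.
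\end{abstract}

\section{Introduction}

A common rule for managing a renewable resource is to harvest as fast as permitted when the stock is above some level, and not at all when it is below. For randomly fluctuating populations, such \emph{threshold} strategies are known to be optimal in many models. Alvarez and Shepp \cite{AS} treated the discounted logistic problem. The long-run average, or ergodic, yield was studied in \cite{HNUW} for bounded harvesting effort and in \cite{AH,CHS,LLZ} for singular controls.

The starting point of this paper is the work of Ekstr\"om, Mata and Saarinen \cite{EMS}, in which the harvesting rate may not exceed a quota $k(x)$ at biomass $x$. Their main results (Theorems 4.4 and 5.7 there) state that a threshold strategy maximizes the ergodic yield. They assume that the drift $\mu$ is unimodal, that $k$ is non-decreasing, that $\infty$ is a natural boundary, and that the fully harvested process has a finite speed measure. Two questions remain.
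\begin{enumerate}
\item The ergodic criterion ignores the harvest in any bounded period. Are thresholds still optimal when the horizon is finite?
\item Which property of the population is really responsible for the threshold structure?
\end{enumerate}

Several results bear on these questions. Saarinen \cite{Saa} showed that, for singular controls, reflecting barriers achieve the ergodic value without any unimodality. For bounded rates, Gao et al.\ \cite{Gao} found discounted problems with piecewise constant coefficients in which no threshold is optimal. Uniqueness of the ergodic threshold in the logistic model of \cite{HNUW} is reported in \cite[Section 10.15.1]{Senge}. The finite-horizon threshold theorems that we know of, such as \cite{DE,Miao}, concern models with a concave or convex value function. In the setting of \cite{EMS} the value function need not be concave; see Section~\ref{sec:ill}.

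Our main contribution answers the first question. We take the reward on $[0,T]$ to be the harvest plus the stock left at time $T$. If $\mu$ is unimodal, then for every quota and every $T$ the supremum may be restricted to time-dependent thresholds (Theorem~\ref{thm:finite}). It is attained if the ergodic value exceeds $\mu(0)$, or if the quota cannot cause extinction. These two cases include everything covered in \cite{EMS}. In the first case the optimal threshold converges to the ergodic one as the remaining time grows (Theorem~\ref{thm:limit}). Conversely, if $\mu$ is not unimodal and the quota is positive and cannot cause extinction, then no threshold strategy is optimal on any finite horizon.

We also answer the second question for the ergodic problem. Let $G(b)$ be the long-run yield of reflection at $b$. Thresholds achieve the ergodic value for every quota if and only if $G$ is unimodal (Theorem~\ref{thm:ergodic}). This condition allows $\mu$ to have infinitely many peaks. None of our results requires a monotone quota, a natural boundary at $\infty$, or a finite speed measure under full harvesting, except that positive recurrence is assumed when we assert that the threshold $0$ is optimal for the ergodic problem.

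The finite-horizon proofs use the classical fact, going back to Sturm, that a linear parabolic equation in one space variable creates no sign changes; see Matano \cite{Mat}. Comparing a solution with a whole family of stationary solutions is also an established technique; see Galaktionov \cite{Gal}. Our observation is that the ergodic Hamilton--Jacobi--Bellman (HJB) equation provides the right family: to examine a point $x_1$, we set the ergodic constant equal to $\mu(x_1)$. In the ergodic verification we use approximate solutions that are bounded below, an idea taken from \cite{CHS,LLZ,EMS}.

Section~\ref{sec:model} sets up the two problems, and Section~\ref{sec:thr} computes the yield of stationary strategies. Sections~\ref{sec:erg} and~\ref{sec:fin} treat infinite and finite horizons, and Section~\ref{sec:lim} connects them. Section~\ref{sec:ill} contains two examples.

\section{Problem formulation and standing assumptions}\label{sec:model}

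Let $W$ be a Brownian motion on a filtered probability space satisfying the usual conditions. Without harvesting, the biomass follows $dX_t=\mu(X_t)dt+\sigma(X_t)dW_t$ on $(0,\infty)$. We write $a=\sigma^2/2$ and $\A=a\,\partial_{xx}+\mu\,\partial_x$. The scale function $S$ and speed measure $m$ are given by
\[
S'(x)=\exp\Big(-\int_1^x\frac{\mu}{a}\,dy\Big),\qquad m'(x)=\frac1{a(x)S'(x)},
\]
and we set $M(x)=m((0,x))$. The following is in force throughout.

\begin{assumption}\label{ass}
\begin{enumerate}[(i)]
\item The functions $\mu$ and $\sigma>0$ are locally Lipschitz on $(0,\infty)$, the limit $\mu(0):=\mu(0+)$ exists and is finite, and $\limsup_{x\to\infty}\mu(x)\le0$.
\item $S(0+)=-\infty$, $S'(\infty)=\infty$ and $M(\infty)<\infty$.
\item The quota $k:(0,\infty)\to[0,\infty)$ is Borel, locally bounded and not a.e.\ zero.
\end{enumerate}
\end{assumption}

These conditions follow from Assumption 2.1 of \cite{EMS}. An \emph{admissible control} is a process $\nu_t=\int_0^th_s\,ds$, with $h$ progressively measurable, together with a continuous adapted solution of
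\[
dX_t=(\mu(X_t)-h_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x>0,\qquad 0\le h_t\le k(X_t),
\]
on $[0,\tau)$. Here $\tau=\lim_j\tau_j$, and $\tau_j$ is the exit time from $(1/j,j)$. We call $\{\tau<\infty\}$ \emph{extinction}, and set $X_t=h_t=0$ for $t\ge\tau$. Every Borel feedback rule $0\le h(t,x)\le k(x)$ defines an admissible control. Indeed, an equation with bounded measurable drift and bounded, Lipschitz, uniformly positive diffusion coefficient has a unique strong solution \cite{Ver}, and we may localize.

The two criteria and the finite-horizon value are
\[
J(x;\nu)=\liminf_{T\to\infty}\frac{\E_x[\nu_T]}{T},\qquad
J_T(x;\nu)=\E_x[\nu_T+X_T],\qquad V(T,x)=\sup_\nu J_T(x;\nu).
\]
Thus stock left at time $T$ is valued at the same price as harvested stock.

A function $f$ is \emph{unimodal} if there are no points $y_1<y_2<y_3$ with $f(y_2)<\min\{f(y_1),f(y_3)\}$. Monotone functions and flat pieces are allowed. We write $y^\pm=\max\{\pm y,0\}$ and $\kappa=k/a$. The fully harvested process $X^0$, which has drift $\mu-k$, has scale and speed densities
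\[
S_0'(x)=S'(x)\exp\Big(\int_1^x\kappa\,dy\Big),\qquad m_0'=\frac1{aS_0'}.
\]
We call $k$ \emph{safe} if $X^0$ cannot reach $0$. By Feller's test, this means that
\[
f_0(x):=\int_{x\wedge1}^1S_0'(y)\,m_0((y,1))\,dy\to\infty\qquad\text{as }x\downarrow0.
\]
It holds whenever $\int_0^1\kappa\,dy<\infty$. In particular, the truncated quotas $k_n:=k\one_{[1/n,\infty)}$, which we consider for large $n$, are safe.

\begin{lemma}\label{lem:ui}
For each admissible control and each $T$, the family $(X_{T\wedge\tau_j})_j$ is uniformly integrable. If $k$ is safe, or if the control never harvests below some fixed positive level, then $\tau=\infty$ a.s.
\end{lemma}

\begin{proof}
Let $\chi$ be a non-decreasing $C^2$ function with $\chi=0$ on $(0,1]$ and $\chi'=S'$ on $[2,\infty)$. Then $\A\chi\le C$, so $\E_x\chi(X_{T\wedge\tau_j})\le\chi(x)+CT$. The first claim follows since $\chi(x)/x\to\infty$. Next, $f_0'\le0$ gives $\A f_0-hf_0'\le\A f_0-kf_0'\le1$ for $0\le h\le k$. Hence $\E_x(\chi+f_0)(X_{T\wedge\tau_j})$ is bounded in $j$, and for safe $k$ we get $\mathbb P_x(\tau_j\le T)\to0$. In the remaining case, apply this to some $k_n$.
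\end{proof}

\section{Threshold strategies}\label{sec:thr}

The threshold strategy $\nu^b$, $b\ge0$, uses the feedback rule $k\one_{[b,\infty)}$. On a finite horizon we allow $b$ to be any Borel function of time with values in $[0,\infty]$. As in \cite{EMS}, define
\[
G(x)=\frac{\int_0^x\mu\,dm}{M(x)},\qquad H(x)=\frac{\int_x^\infty\mu\,dm_0}{m_0((x,\infty))}.
\]
Since $(1/S')'=\mu m'$, the function $1/S'$ has a limit at $0$, and this limit vanishes because $S(0+)=-\infty$. Hence $GM=1/S'$. As $\mu$ is bounded above, it follows that $\mu\in L^1(m)$, so $H$ is well defined, and that
\[
G>0,\qquad G(0+)=\mu(0)\ge0,\qquad G(\infty)=0.
\]
The number $G(b)$ is the ergodic yield of reflection at $b$; see \cite{AH,Saa}.

Let $\mathcal H$ be the set of Borel functions $0\le h\le k$ with $\int_0^1(h/a)\,dy<\infty$. For $h\in\mathcal H$, put $q_h(x)=\exp(-\int_0^x(h/a)\,dy)$, and let $\lambda_h$ be the probability measure on $(0,\infty]$ with $\lambda_h((x,\infty])=q_h(x)$.

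\begin{lemma}\label{lem:yield}
Under the feedback rule $h\in\mathcal H$,
\begin{equation}\label{yield}
\lim_{T\to\infty}\frac{\E_x[\nu_T]}T=\beta[h]:=\frac{\int\mu q_h\,dm}{\int q_h\,dm}=\frac{\int GM\,d\lambda_h}{\int M\,d\lambda_h}.
\end{equation}
This number is positive unless $h=0$ a.e.
\end{lemma}

\begin{proof}
The controlled process has scale density $S'/q_h\ge S'$ and finite speed measure $q_h\,dm$. It is therefore positive recurrent, with stationary law $\pi$ proportional to $q_h\,dm$. Integrating $(q_h/S')'=(\mu-h)q_hm'$ over $(0,\infty)$ gives $\int h\,d\pi=\beta[h]$. The ergodic theorem \cite[Chapter II]{BS} and Fatou's lemma show that the lower limit is at least $\beta[h]$. If $\eta$ is the hitting time of $x$, then
\[
\beta[h](T+s)=\E_\pi[\nu_{T+s}]\ge\mathbb P_\pi(\eta\le s)\,\E_x[\nu_T].
\]
Dividing by $T$, and letting $T\to\infty$ and then $s\to\infty$, bounds the upper limit. The last equality in \eqref{yield} is Fubini's theorem.
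\end{proof}

For $b>0$ we write $\beta(b)=\beta[k\one_{[b,\infty)}]=J(x;\nu^b)$. By \eqref{yield}, $\beta(b)$ is a convex combination of $G(b)$ and $H(b)$ with positive weights. Finally, let
\[
\beta^*=\sup_{h\in\mathcal H}\beta[h]\in(0,\infty).
\]
The condition $\beta^*>\mu(0)$, which appears repeatedly below, is automatic when there is no immigration, that is, when $\mu(0)=0$.

\section{The case of an infinite horizon}\label{sec:erg}

The ergodic HJB equation is $\A u+k(1-u')^+=\beta$. With $u(x)=x+\psi(x)$ it reads $\A\psi+k(\psi')^-+\mu=\beta$, and with $\psi'=S'\phi$ it becomes
\begin{equation}\label{ode}
\phi'+\kappa\phi^-=(\beta-\mu)m'\qquad\text{a.e.}
\end{equation}
For any $\beta\in\mathbb R$, a value at one point determines a unique locally Lipschitz solution on $(0,\infty)$. We shall read off the sign of a solution from
\begin{equation}\label{mono}
(q\phi)'=(\beta-\mu)\,q\,m',\qquad\text{where } q(x)=\exp\Big(-\int_1^x\kappa\one_{\{\phi<0\}}\,dy\Big).
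\end{equation}

If $\beta>0$, then $\mu<\beta$ near $\infty$. There the negative function
\[
x\mapsto\int_x^\infty(\mu(y)-\beta)\,e^{-\int_x^y\kappa}\,m(dy)
\]
solves \eqref{ode} and tends to $0$ at $\infty$. Let $\phi_\beta$ be its continuation as a solution on $(0,\infty)$, and put $\phi_*=\phi_{\beta^*}$.

\begin{lemma}\label{lem:phi}
We have $|\phi_\beta|\le\int|\mu-\beta|\,dm$, and $\phi_\beta(x)$ is non-increasing and Lipschitz in $\beta$, uniformly in $x$. Moreover, $\phi_*(0+)=0$,
\begin{equation}\label{R}
\phi_*=(\beta^*-G)M-R,\qquad\text{where } R(x)=\int_0^x\kappa\phi_*^-\,dy,
\end{equation}
and for every $h\in\mathcal H$,
\begin{equation}\label{gap}
(\beta^*-\beta[h])\int q_h\,dm=\int_0^\infty\frac{q_h}{a}\big(h\phi_*^++(k-h)\phi_*^-\big)\,dy.
\end{equation}
If $\beta^*>\mu(0)$, then $\phi_*>0$ near $0$, while for each $\beta>\beta^*$ we have $\phi_\beta<0$ near $0$.
\end{lemma}

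\begin{proof}
For $h\in\mathcal H$, integrating $(q_h\phi_\beta)'$ over $(x,\infty)$ gives
\begin{equation}\label{ident}
q_h(x)\phi_\beta(x)=\int_x^\infty(\mu-\beta)q_h\,dm+\int_x^\infty\frac{q_h}a\big(h\phi_\beta^++(k-h)\phi_\beta^-\big)\,dy.
\end{equation}
The last integral is non-negative, and it vanishes if $h=k\one_{\{\phi_\beta<0\}}$ on $(x,\infty)$. Thus $\phi_\beta(x)$ is the maximum of $\int_x^\infty(\mu-\beta)q_h\,dm$ over the $h\in\mathcal H$ that vanish on $(0,x)$. Since $0<q_h\le1$, the first assertions follow. By dominated convergence,
\[
\phi_\beta(0+)=\sup_{h\in\mathcal H}\int_0^\infty(\mu-\beta)q_h\,dm.
\]
This is continuous in $\beta$, and positive exactly when $\beta<\beta^*$. Hence $\phi_*(0+)=0$, and \eqref{R} and \eqref{gap} follow from \eqref{ode} and \eqref{ident}.

Now let $\beta^*>\mu(0)$. Choose $x_0>0$ and $\beta_0\in(0,\beta^*)$ with $\mu<\beta_0$ on $(0,x_0]$. By \eqref{mono}, if $\beta\ge\beta_0$ and $\phi_\beta(y)\le0$ for some $y\le x_0$, then $\phi_\beta<0$ on $(0,y)$. For $\beta_0\le\beta<\beta^*$ this would contradict $\phi_\beta(0+)>0$. Letting $\beta\uparrow\beta^*$, we find $\phi_*\ge0$ on $(0,x_0]$, and so $\phi_*=(\beta^*-G)M>0$ there. For $\beta>\beta^*$ such a point $y$ must exist. Otherwise \eqref{ode} would give $\phi_\beta(x_0)\ge(\beta-G(x_0))M(x_0)>\phi_*(x_0)$.
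\end{proof}

\subsection{Verification}

\begin{proposition}\label{prop:ver}
For every $\varepsilon>0$ there is a continuous $\psi_\varepsilon:(0,\infty)\to[0,\infty)$ with
\begin{equation}\label{upper}
V(T,x)\le x+\psi_\varepsilon(x)+(\beta^*+\varepsilon)T\qquad\text{for all }T,x>0.
\end{equation}
Consequently, $\sup_\nu J(x;\nu)=\lim_{T\to\infty}V(T,x)/T=\beta^*$.
\end{proposition}

\begin{proof}
Choose $0\le l<r<\infty$ such that $\mu\le\beta^*+\varepsilon$ outside $[l,r]$, taking $l>0$ if $\mu(0)\le\beta^*$ and $l=0$ otherwise. Let $d(x)$ be the $m$-measure of the interval between $x$ and $[l,r]$, with $d=0$ on $[l,r]$, and put
\[
\phi=\operatorname{sgn}(\phi_*)\,(|\phi_*|-\varepsilon d)^+ .
\]
Almost everywhere on $[l,r]\cup\{\phi\ne0\}$ we have $\phi'\le\phi_*'+\varepsilon m'$ and $\phi^-\le\phi_*^-$. Almost everywhere on the complement we have $\phi=\phi'=0$ and $\mu\le\beta^*+\varepsilon$. In both cases,
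\[
\phi'+\kappa\phi^-\le(\beta^*+\varepsilon-\mu)m'.
\]
Since $\phi_*$ tends to $0$ at both ends, $\phi$ vanishes near $\infty$, and also near $0$ if $l>0$. If $l=0$, then $\phi<0$ near $0$ by \eqref{R}. Therefore $S'\phi$ has a non-negative primitive $\psi_\varepsilon$. The function $u=x+\psi_\varepsilon$ has a locally Lipschitz derivative and satisfies $\A u+k(1-u')^+\le\beta^*+\varepsilon$ a.e. The generalized It\^o formula gives
\[
\E_x[\nu_{T\wedge\tau_j}+X_{T\wedge\tau_j}]\le\E_x[\nu_{T\wedge\tau_j}+u(X_{T\wedge\tau_j})]\le u(x)+(\beta^*+\varepsilon)T,
\]
and \eqref{upper} follows from Fatou's lemma. Lemma~\ref{lem:yield} supplies the lower bounds.
\end{proof}

\subsection{The exact condition for a threshold}

\begin{theorem}\label{thm:ergodic}
Let Assumption~\ref{ass} hold. If $G$ is unimodal, then
\[
\sup_\nu J(x;\nu)=\sup_{b>0}J(x;\nu^b)=\beta^*
\]
for every quota, and the following holds.
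\begin{enumerate}[(a)]
\item If $\beta^*>\mu(0)$, then $b^*:=\inf\{\phi_*<0\}$ lies in $(0,\infty)$, the strategy $\nu^{b^*}$ is optimal, and $G(b^*)=H(b^*)=\beta^*$. If also $k>0$ and $G$ is not constant on any interval, then $b^*$ is the only solution of $G=H$.
\item If $\beta^*\le\mu(0)$, then $\beta(1/n)\to\beta^*$. If also $X^0$ is positive recurrent, then $\nu^0$ is optimal.
\end{enumerate}
Conversely, if $G$ is not unimodal, then there is a positive, continuous, non-decreasing and safe quota for which $\sup_{b\ge0}J(x;\nu^b)<\sup_\nu J(x;\nu)$.
\end{theorem}

\begin{proof}
Suppose that $\phi_*(y)>0$. As $\phi_*<0$ near $\infty$, there is a first zero $d>y$. The function $R$ is constant on $[y,d]$, so \eqref{R} gives
\[
\beta^*-G(y)>\frac{R(d)}{M(y)}\ge\frac{R(d)}{M(d)}=\beta^*-G(d)\ge0.
\]
We have shown that
\begin{equation}\label{valley}
\phi_*(y)>0\quad\Longrightarrow\quad G(y)<G(d)\le\beta^*\ \text{ for some }d>y.
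\end{equation}

(a) By Lemma~\ref{lem:phi}, $b^*\in(0,\infty)$. Since $\phi_*(b^*)=R(b^*)=0$, we have $G(b^*)=\beta^*$. Unimodality and \eqref{valley} then force $\phi_*\le0$ on $(b^*,\infty)$. By \eqref{gap}, $\beta(b^*)=\beta^*$, and hence $H(b^*)=\beta^*$.

For uniqueness, let $b_1<b_2$ both solve $G=H$, so that $\beta(b_i)=G(b_i)$. By \eqref{yield}, $\beta(b_2)$ is an average of $G$ over $[b_2,\infty]$ which charges every subinterval. Since $G(\infty)=0$, the function $G$ must exceed $G(b_2)$ somewhere to the right of $b_2$. It is therefore non-decreasing on $(0,b_2]$. Again by \eqref{yield}, $G(b_1)=\beta(b_1)$ is an average of $\beta(b_2)=G(b_2)$ and of the values of $G$ on $[b_1,b_2]$. Hence $G$ is constant on $[b_1,b_2]$, a contradiction.

(b) Now $G(0+)\ge\beta^*$, so unimodality and \eqref{valley} give $\phi_*\le0$ everywhere. The same argument applies to the quota $k_n$, whose value $\beta_n^*$ is at most $\beta^*$. Then \eqref{gap} for that quota, with $h=k_n$, shows that $\beta_n^*=\beta(1/n)$. Since $\beta[h\one_{[1/n,\infty)}]\to\beta[h]$ for each $h\in\mathcal H$, we get $\beta(1/n)\to\beta^*$.

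If $m_0$ is finite, dominated convergence in \eqref{yield} also gives
\begin{equation}\label{mubar}
\beta(1/n)\to\overline\mu:=\frac{\int\mu\,dm_0}{m_0((0,\infty))}.
\end{equation}
Moreover, $\int_x^\infty(k-\mu)\,dm_0=1/S_0'(x)>0$ for all $x>0$. So if $X^0$ is positive recurrent, the ergodic theorem and Fatou's lemma give $J(x;\nu^0)\ge\overline\mu=\beta^*$.

For the converse, choose $y_1<y_2<y_3$ and $\gamma$ with $G(y_2)<\gamma<\min\{G(y_1),G(y_3)\}$. Let $x_0>y_3$ be the largest solution of $G=\gamma$, and consider
\[
k^{(n)}(x)=\frac1n\min_{[x\wedge1,\,1]}a+n(x-x_0)^+ .
\]
These quotas are positive, continuous and non-decreasing, and $\int_0^{x_0}(k^{(n)}/a)\,dy=O(1/n)$. Hence they are safe, every stationary feedback rule $h$ belongs to $\mathcal H$, and $\lambda_h((0,x_0])=O(1/n)$ uniformly in $h$. As $G\le\gamma$ on $[x_0,\infty]$, formula \eqref{yield} bounds the corresponding value by $\gamma+O(1/n)$. For the threshold $x_0$ we have $q_h\to\one_{(0,x_0]}$, so its yield tends to $G(x_0)=\gamma$. The values thus tend to $\gamma$.

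The corresponding functions $\phi_*$ are uniformly bounded by Lemma~\ref{lem:phi}. By \eqref{R}, they converge to $(\gamma-G)M$ on $(0,x_0]$. Fix $n$ so large that $\phi_*(y_1)<0<\phi_*(y_2)$. Every threshold strategy either harvests near $y_2$ or abstains near $y_1$, so \eqref{gap} gives $J(x;\nu^b)<\beta^*$ for all $b\ge0$. By \eqref{yield}, $b\mapsto J(x;\nu^b)$ is continuous on $[0,\infty)$ and tends to $0$ at $\infty$. Its supremum is therefore less than $\beta^*$.
\end{proof}

Suppose now that $\mu$ is unimodal. Since $G>0$ and $\int\mu\,dm=0$, there is $x^*\in[0,\infty)$ such that $\mu$ is non-decreasing on $[0,x^*]$ and non-increasing afterwards, and $\mu<0$ near $\infty$. With the convention $\sup\emptyset=0$, define
\[
x_H=\sup\{x\in(0,x^*]:H\ge\mu\text{ on }(0,x]\},\qquad x'=\inf\{x>x^*:G\ge\mu\text{ on }[x,\infty)\}.
\]
Then $0\le x_H\le x^*\le x'<\infty$. In the setting of \cite[Section 5]{EMS}, these are the points denoted by the same symbols there.

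\begin{lemma}\label{lem:uni}
If $\mu$ is unimodal, then so is $G$. If in addition $\beta^*>\mu(0)$, then $\mu(b^*)>\beta^*$ and $x_H>0$.
\end{lemma}

\begin{proof}
For any $\gamma$, the function $(G-\gamma)M=\int_0^{\,\cdot}(\mu-\gamma)\,dm$ starts from $0$ and is successively non-increasing, non-decreasing and non-increasing, where some phases may be absent. Hence $\{G>\gamma\}$ is an interval, and $G$ is unimodal.

Let $\beta^*>\mu(0)$. Both $G(b^*)$ and $H(b^*)$ equal $\beta^*$, whereas $\mu<\beta^*$ near $0$ and near $\infty$. So $\mu$ exceeds $\beta^*$ somewhere on each side of $b^*$, and therefore at $b^*$. In particular, $x^*>0$. For small $x$ we have $\mu(x)<\beta^*$, and thus $\mu\ge\mu(x)$ on $[x,b^*]$. Since $H(x)$ is an average of these values and of $H(b^*)=\beta^*$, we get $H(x)\ge\mu(x)$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:ergodic} contains Theorems 4.4 and 5.7 of \cite{EMS}. There $\mu$ is unimodal and $m_0$ is finite, and the two cases are $\overline\mu\le\mu(0)$ and $\overline\mu>\mu(0)$. If $\overline\mu>\mu(0)$, then $\beta^*>\mu(0)$ by \eqref{mubar}. If $\beta^*>\mu(0)$, then the averaging argument just given, applied at $x=0$, shows that $\overline\mu>\mu(0)$.
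\end{remark}

\section{The case of a finite horizon}\label{sec:fin}

Put $v(t,x)=V(t,x)-x$, where $t$ is the remaining time. The HJB equation is
\begin{equation}\label{hjb}
v_t=\A v+k\,(v_x)^-+\mu,\qquad v(0,\cdot)=0.
\end{equation}
It suggests harvesting where $v_x<0$, so our aim is to prove that $v(t,\cdot)$ is unimodal.

For $Q=[0,T]\times[l,r]$ with $0<l<r<\infty$, let $\mathcal W(Q)=W_4^{1,2}(Q)$ be the space of functions $z$ with $z,z_t,z_x,z_{xx}\in L^4(Q)$. We use the following standard facts, in which $c$ denotes a bounded Borel function.
\begin{enumerate}
\item[(P1)] For $z\in\mathcal W(Q)$, the H\"older norms of $z$ and $z_x$ (for some positive exponent) are bounded by $C\|z\|_{\mathcal W}$. For $f\in L^4(Q)$, the problem $z_t=\A z+f$, $z(0,\cdot)=0$, $z_x(\cdot,l)=z_x(\cdot,r)=0$ has a unique solution in $\mathcal W(Q)$, and $\|z\|_{\mathcal W}\le C\|f\|_4$ \cite[Sections II.3 and IV.9]{LSU}.
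\item[(P2)] If $z\in\mathcal W(Q)$ solves $z_t=az_{xx}+cz_x+f$ with $z(0,\cdot)=0$, then its $\mathcal W$-norm on $[0,T]\times[l',r']$, where $l<l'<r'<r$, is bounded in terms of $a$, the two rectangles, and the suprema of $|z|,|c|,|f|$ \cite[Section IV.10]{LSU}.
\item[(P3)] It\^o's formula holds for functions in $\mathcal W(Q)$, up to the exit from $Q$, along It\^o processes with bounded drift and diffusion coefficient $\sigma$. Such processes spend zero time in Lebesgue null subsets of $Q$ \cite[Chapter 2]{Kry}.
\item[(P4)] A continuous non-negative weak solution of $\zeta_t=(a\zeta_x+c\zeta)_x$ in the interior of $Q$ that vanishes at an interior point vanishes at all earlier times. This follows from the Harnack inequality of \cite{ArS}.
\end{enumerate}

The next lemma is the version of Sturm's principle that we need. The argument is classical (cf.\ \cite{Mat,Gal}). We include it because our coefficients are only measurable and our boundary conditions are inhomogeneous.

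\begin{lemma}\label{lem:sturm}
Let $z\in\mathcal W(Q)$ and $\lambda\in\mathbb R$.
\begin{enumerate}[(a)]
\item If $z_t\le az_{xx}+cz_x$ a.e., then each connected component of $\{z>\lambda\}$ contains a point with $t=0$, or a point with $x=l$ and $z_x<0$, or a point with $x=r$ and $z_x>0$.
\item Suppose that $z_t=az_{xx}+cz_x$ a.e., and that $z_x(\cdot,l)$ and $z_x(\cdot,r)$ are constant. Let $z_0\in C^1(\mathbb R)$ be the extension of $z(0,\cdot)$ that is affine on each side of $[l,r]$. If $z(T,\cdot)-\lambda$ has strictly alternating signs at points $y_1<\dots<y_j$ of $(l,r)$, then $z_0-\lambda$ has the same signs at some real points $\xi_1<\dots<\xi_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose that a component $O$ contains no such point. Put
\[
z^\varepsilon=z-\varepsilon\big((x-\tfrac{l+r}2)^2+Ct\big),
\]
with $C>0$ so large that $z_t^\varepsilon\le az^\varepsilon_{xx}+cz^\varepsilon_x-\varepsilon$. For small $\varepsilon$, the maximum of $z^\varepsilon$ over $\overline O$ exceeds $\lambda$. It is then attained at a point $(t_0,x_0)\in O$, which is a local maximum relative to $Q$. We have $t_0>0$. Also $l<x_0<r$, because within $O$ we have $z_x^\varepsilon>0$ on $x=l$ and $z_x^\varepsilon<0$ on $x=r$. Let $dY_s=c(t_0-s,Y_s)ds+\sigma(Y_s)dW_s$ with $Y_0=x_0$, and let $\eta$ be the exit time of $(s,Y_s)$ from a small box. By (P3), $\E z^\varepsilon(t_0-\eta,Y_\eta)\ge z^\varepsilon(t_0,x_0)+\varepsilon\E\eta$, a contradiction.

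(b) Let $s_i$ be the sign at $y_i$. By (a), applied to $s_iz$, there is a path in $\{s_i(z-\lambda)>0\}$ from $(T,y_i)$ to a point $p_i$ as described there. Consecutive paths are disjoint. By the Jordan curve theorem, the points $p_1,\dots,p_j$ are therefore met in this order when we follow the side $x=l$ down to $t=0$, cross to $x=r$, and go up again.

If $p_i=(0,\xi)$, take $\xi_i=\xi$. If $p_i=(t,l)$ with $t>0$, then $s_iz_0'(l)<0$. This cannot hold for two consecutive indices, so $i=1$, and we take $\xi_1$ sufficiently far to the left. The side $x=r$ is handled in the same way.
\end{proof}

\subsection{Verification}

By a \emph{Neumann solution} on $[l,r]$ we mean a solution of \eqref{hjb} on $[0,\infty)\times[l,r]$, in $\mathcal W$ for each $T$, whose $x$-derivative vanishes at $l$ and $r$. It exists and is unique by Picard iteration. Indeed, the nonlinearity is Lipschitz in $v_x$, and the solution in (P1) satisfies $\sup_x|z_x(t,x)|^4\le C\int_0^t\|f(s,\cdot)\|_4^4\,ds$.

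\begin{proposition}\label{prop:value}
The function $v$ belongs to every $\mathcal W(Q)$ and solves \eqref{hjb}. Moreover:
\begin{enumerate}[(a)]
\item $v$ is the locally uniform limit of Neumann solutions $v_n$ for the quotas $k_n$ on intervals $[l_n,r_n]$ with $l_n\to0$ and $r_n\to\infty$;
\item every admissible control with $\tau=\infty$ a.s.\ satisfies
\begin{equation}\label{loss}
V(T,x)-J_T(x;\nu)=\E_x\int_0^T\rho_s\,ds,\qquad\rho_s=h_s(v_x)^++(k(X_s)-h_s)(v_x)^-,
\end{equation}
where $v_x$ is evaluated at $(T-s,X_s)$;
\item $v(t,x)/t\to\mu(x)$ as $t\downarrow0$, for every $x>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
We first construct a solution. Let $w_j$ be the Neumann solution on $[1/j,j]$, $j\ge2$, and let $\mu^*=\sup\mu$. Lemma~\ref{lem:sturm}(a), applied to $w_j-\mu^*t$ with $c=\mu-k\one_{\{(w_j)_x<0\}}$, gives $w_j\le\mu^*t$. With $\chi$ as in Lemma~\ref{lem:ui}, let $\chi_0$ be the primitive of $S'-\chi'$ that vanishes on $[2,\infty)$. We may assume $\chi'\le S'$, so that $\chi_0\le0$, and we have $\A\chi_0\ge-C$. The function
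\[
z=\frac{\chi_0(x)-Ct}{S'(1/j)}-x-w_j
\]
satisfies $z_t\le\A z$, $z(0,\cdot)\le0$, $z_x(\cdot,1/j)=0$ and $z_x(\cdot,j)=-1$. By Lemma~\ref{lem:sturm}(a), $z\le0$. Thus the $w_j$ are locally uniformly bounded. By (P1) and (P2), a subsequence converges weakly in each $\mathcal W(Q)$, and locally uniformly together with its $x$-derivatives, to a solution $w$ of \eqref{hjb}. Since $S'(0+)=\infty$,
\begin{equation}\label{bounds}
-x\le w(t,x)\le\mu^*t.
\end{equation}

Next, let $w$ be any solution of \eqref{hjb} in these spaces that satisfies \eqref{bounds}, and define $\rho\ge0$ as in \eqref{loss} with $w$ in place of $v$. For $\theta=T\wedge\tau_j$, (P3) gives
\begin{equation}\label{ito}
\E_x\big[\nu_\theta+X_\theta+w(T-\theta,X_\theta)\big]=x+w(T,x)-\E_x\int_0^\theta\rho_s\,ds.
\end{equation}
Here $0\le X_\theta+w(T-\theta,X_\theta)\le X_\theta+\mu^*T$. Fatou's lemma yields $V\le x+w$. If $\tau=\infty$ a.s., Lemma~\ref{lem:ui} and monotone convergence show that the left side of \eqref{ito} tends to $J_T(x;\nu)$. The feedback rule $k(x)\one_{\{w_x(T-s,x)<0\}}$ has $\rho=0$. Hence $V=x+w$ whenever $k$ is safe.

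For general $k$, apply this to the safe quotas $k_n$ and call the resulting solutions $w^{(n)}$. They increase with $n$, and $x+w^{(n)}\le V$. By \eqref{bounds}, (P1) and (P2), they converge locally uniformly to a solution $w$ of \eqref{hjb} for the quota $k$, which again satisfies \eqref{bounds}. So $x+w\le V\le x+w$, that is, $v=w$. Now (a) follows by a diagonal choice, and (b) from \eqref{ito}.

For (c), fix $j$ with $x\in(1/j,j)$ and use the above feedback rule in \eqref{ito}. This gives
\[
v(T,x)=\E_x\Big[\int_0^\theta\mu(X_s)\,ds+v(T-\theta,X_\theta)\Big].
\]
The last term is bounded and vanishes unless $\tau_j<T$. As the coefficients are bounded on $[1/j,j]$, that event has probability $o(T)$.
\end{proof}

\subsection{Comparison with stationary solutions}

Given $\beta\in\mathbb R$ and a solution $\phi$ of \eqref{ode}, we write
\begin{equation}\label{z}
\psi(x)=\int_1^xS'\phi\,dy,\qquad z(t,x)=v(t,x)-\psi(x)-\beta t.
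\end{equation}
Both $v$ and $\psi+\beta t$ solve the differential equation in \eqref{hjb}. Hence $z_t=az_{xx}+cz_x$ for a Borel function $c$ with $|c-\mu|\le k$.

\begin{lemma}\label{lem:comp}
Suppose that, on some interval $(0,\delta)$, either $\phi\ge0$, or both $\phi\le0$ and $\mu\le\beta$. Then the following holds for every $t>0$.
\begin{enumerate}[(a)]
\item If $-\psi$ is unimodal, then so is $z(t,\cdot)$.
\item If $\phi\le0$ everywhere, then $z(t,\cdot)$ is non-decreasing.
\item If $\phi\le0$ outside a compact interval $K\subset(0,\infty)$, and $\lambda_0=\min_K(-\psi)$, then $\min\{z(t,\cdot),\lambda_0\}$ is non-decreasing.
\end{enumerate}
Parts (b) and (c) also hold with ``$\phi\ge0$'' and ``non-increasing''.
\end{lemma}

\begin{proof}
For $1/n<\delta$, let $\phi^{(n)}$ solve \eqref{ode} for the quota $k_n$ and agree with $\phi$ on $[1/n,\infty)$. In the first alternative, $\phi^{(n)}=\phi$. In the second, $\phi^{(n)}\le0$ on $(0,\delta)$ by \eqref{mono}. So $\phi^{(n)}$ inherits the hypothesis of (a), (b) or (c). Define $z_n$ as in \eqref{z} from $v_n$ and $\phi^{(n)}$. Then $z_n\to z$ pointwise, and Lemma~\ref{lem:sturm}(b) applies to $z_n$ on $[0,t]\times[l_n,r_n]$.

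In case (a), the extended initial function $z_0$ is unimodal. This excludes the sign pattern $(+,-,+)$ for $z_n(t,\cdot)-\lambda$, whatever $\lambda$ is. In case (b), $z_0$ is non-decreasing, which excludes $(+,-)$. In case (c), $\min\{z_0,\lambda_0\}$ is non-decreasing for large $n$, which excludes $(+,-)$ for all $\lambda<\lambda_0$. Thus $z_n(t,\cdot)$ has the asserted property, and each of these properties survives pointwise limits. The reversed statements are proved in the same way.
\end{proof}

We now make the choice $\beta=\mu(x_1)$.

\begin{lemma}\label{lem:tangent}
Let $\mu$ be unimodal, let $x_1>0$, and let $\phi$ solve \eqref{ode} with $\beta=\mu(x_1)$. Assume that either $x_1\le x^*$ and $\phi(x_1)\le0$, or $x_1\ge x^*$ and $\phi(x_1)\ge0$. Then $\phi$ satisfies the condition near $0$ in Lemma~\ref{lem:comp}, and $z(t,\cdot)$ is unimodal for every $t>0$.
\end{lemma}

\begin{proof}
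In the first case there is $x_2\ge x^*$ such that $\mu\ge\beta$ on $[x_1,x_2]$ and $\mu\le\beta$ elsewhere. By \eqref{mono}, $q\phi\le(q\phi)(x_1)\le0$ on $(0,x_2]$, and $q\phi$ is non-decreasing afterwards.

In the second case there is $x_2\in[0,x^*]$ such that $\mu\ge\beta$ on $(x_2,x_1]$ and $\mu\le\beta$ elsewhere in $(0,\infty)$. Then $q\phi\ge(q\phi)(x_1)\ge0$ on $(x_2,\infty)$, and $q\phi$ is non-decreasing on $(0,x_2]$.

In both cases the condition near $0$ holds, and $\phi$ is never positive to the left of a point where it is negative. So $-\psi$ is unimodal, and Lemma~\ref{lem:comp}(a) applies.
\end{proof}

\subsection{The threshold theorem}

\begin{theorem}\label{thm:finite}
Let Assumption~\ref{ass} hold, and let $\mu$ be unimodal.
\begin{enumerate}[(a)]
\item There is a Borel function $b:(0,\infty)\to[x_H,x']$ such that $V_x(t,x)\ge1$ for $x<b(t)$ and $V_x(t,x)\le1$ for $x\ge b(t)$.
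\item For all $T,x>0$, the value $V(T,x)$ is the supremum of $J_T(x;\nu)$ over threshold strategies. If $\beta^*>\mu(0)$ or $k$ is safe, it is attained by
\[
d\nu_s=k(X_s)\one_{\{X_s\ge b(T-s)\}}\,ds,\qquad0\le s<T.
\]
\item If $\mu$ is not constant on any interval, then $b$ is uniquely determined by (a), it is continuous, and $b(0+)=x^*$.
\end{enumerate}
Conversely, if $\mu$ is not unimodal and $k$ is positive and safe, then for all $T,x>0$ no threshold strategy attains $V(T,x)$.
\end{theorem}

\begin{proof}
\emph{Step 1: $v(t,\cdot)$ is unimodal.} For a.e.\ $t$ the function $w=v_x(t,\cdot)$ is locally absolutely continuous, and by continuity it is enough to consider such $t$. Suppose that $w(y)<0<w(y')$ for some $y<y'$. Let $\xi\le\xi'$ be the first and the last zero of $w$ in $(y,y')$.

Assume first that $\xi\le x^*$. The absolutely continuous function $w/S_0'$ is negative on $[y,\xi)$ and vanishes at $\xi$. It therefore has a positive derivative at some $x_1\in(y,\xi)$. Let $\phi$ solve \eqref{ode} with
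\[
\beta=\mu(x_1),\qquad S'(x_1)\phi(x_1)=w(x_1)<0.
\]
Near $x_1$ we have $\phi<0$, so $\psi'/S_0'$ is continuously differentiable there, with derivative $(\beta-\mu)m_0'$. This derivative vanishes at $x_1$. Hence $z_x(t,\cdot)/S_0'=(w-\psi')/S_0'$ vanishes at $x_1$ and has a positive derivative there. So $z(t,\cdot)$ has a strict local minimum at $x_1$, which contradicts Lemma~\ref{lem:tangent}.

If instead $\xi>x^*$, choose $x_1\in(\xi',y')$ at which $w/S'$ has a positive derivative, and define $\beta$ and $\phi$ in the same way. Now $x_1>x^*$ and $\phi(x_1)>0$, and $\phi'=(\beta-\mu)m'$ near $x_1$. Thus $z_x(t,\cdot)/S'$ vanishes at $x_1$ with a positive derivative, and we reach the same contradiction.

\emph{Step 2: bounds on the threshold.} Let $0<x_1<x_H$, and take $\beta=\mu(x_1)$ and $\phi(x_1)=0$. By \eqref{mono}, $\phi\le0$ on $(0,x_1]$. On $[x_1,\infty)$, the function $F(x)=\int_{x_1}^x(\beta-\mu)\,dm_0$ is first non-increasing and then non-decreasing, and
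\[
F(\infty)=(\mu(x_1)-H(x_1))\,m_0((x_1,\infty))\le0.
\]
Hence $F\le0$, and uniqueness for \eqref{ode} gives $\psi'=S_0'F$ on $[x_1,\infty)$. So $\phi\le0$ everywhere, and Lemma~\ref{lem:comp}(b) yields $v_x(t,x_1)\ge\psi'(x_1)=0$.

Next let $x_1>x'$ and $\beta=\mu(x_1)$, and put $\phi(x)=\int_{x_1}^x(\beta-\mu)\,dm$. This function is non-negative on $[x_1,\infty)$. On $(0,x_1]$ it is first non-decreasing and then non-increasing, with $\phi(0+)=(G(x_1)-\mu(x_1))M(x_1)\ge0$. So $\phi$ is a non-negative solution of \eqref{ode}, and Lemma~\ref{lem:comp}(b) yields $v_x(t,x_1)\le0$.

Together with Step 1, this proves (a) for the lower semicontinuous function
\[
b(t)=x_H\vee\sup\{x:v_x(t,x)>0\}.
\]

\emph{Step 3: optimality.} If $\beta^*>\mu(0)$, then $b\ge x_H>0$ by Lemma~\ref{lem:uni}. In this case, and also when $k$ is safe, Lemma~\ref{lem:ui} shows that the strategy in (b) does not cause extinction. It has $\rho=0$, so it is optimal by \eqref{loss}. For general $k$, apply this result to the safe quota $k_n$. Its optimal threshold $b_n$ defines the threshold strategy $b_n\vee(1/n)$ for $k$. The rewards of these strategies are $x+w^{(n)}(T,x)$, which tend to $V(T,x)$ by the proof of Proposition~\ref{prop:value}.

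\emph{Step 4: proof of (c).} Suppose that $v(t_0,\cdot)$ is constant on an open interval $I$ for some $t_0>0$. We may assume that $I$ lies on one side of $x^*$. Consider $I\subset(0,x^*)$, choose $x_1<x_2$ in $I$, and take $\beta=\mu(x_1)$ and $\phi(x_1)=0$. Since $\mu$ is strictly increasing on $I$, \eqref{mono} gives $\phi(x_2)<0$. Hence $\zeta=z_x$ satisfies $\zeta(t,x_2)>0$ for $t$ near $t_0$. By Lemma~\ref{lem:tangent}, $\zeta(t,\cdot)\ge0$ on $(0,x_2)$ for these $t$. But $\zeta$ is a weak solution of $\zeta_t=(a\zeta_x+c\zeta)_x$ with $\zeta(t_0,x_1)=0$. By (P4) and continuity, $\zeta(t,x_2)=0$ for $t$ slightly less than $t_0$, a contradiction. If $I\subset(x^*,\infty)$, take $x_2<x_1$ and argue with $-\zeta$ to the right of $x_2$.

So $v(t,\cdot)$ is strictly increasing on $(0,b(t))$ and strictly decreasing afterwards, which determines $b(t)$. For $y_1<y_2$, the inequality $v(t,y_1)<v(t,y_2)$ implies $b(t)\ge y_1$, and the opposite strict inequality implies $b(t)\le y_2$. Continuity of $b$ now follows from that of $v$, and $b(0+)=x^*$ follows from Proposition~\ref{prop:value}(c).

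\emph{Step 5: the converse.} Let $y_1<y_2<y_3$ satisfy $\mu(y_2)<\min\{\mu(y_1),\mu(y_3)\}$. By Proposition~\ref{prop:value}(c), the same inequality holds for $v(t,\cdot)$ for all small $t>0$. For such $t$, the function $v_x(t,\cdot)$ is negative somewhere in $(y_1,y_2)$ and positive somewhere in $(y_2,y_3)$. Consider any threshold strategy. Since $k>0$, for each $s<T$ close to $T$ there is a non-empty open set of values of $X_s$ on which $\rho_s>0$. By Girsanov's theorem, applied up to the exit from a compact interval, $X_s$ lies in this set with positive probability. As $k$ is safe, \eqref{loss} applies and gives $J_T(x;\nu)<V(T,x)$.
\end{proof}

\section{Long-horizon analysis}\label{sec:lim}

With a distant horizon, the harvester should behave almost as in the ergodic problem. The next result confirms this. Its first part makes no assumption on the shape of $\mu$.

\begin{theorem}\label{thm:limit}
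Let Assumption~\ref{ass} hold, and suppose that $\beta^*>\mu(0)$. Then $V_x(t,\cdot)\to1+S'\phi_*$ locally uniformly on $(0,\infty)$ as $t\to\infty$. If in addition $\mu$ is unimodal, then $b(t)\to b^*$.
\end{theorem}

\begin{proof}
Fix $\beta>\beta^*$. By Lemma~\ref{lem:phi}, the solution $\phi_\beta$ is negative near $0$, where $\mu<\beta$. It is also negative near $\infty$.

We need a second solution, positive near both ends. By Lemma~\ref{lem:phi}, $\phi_*=(\beta^*-G)M>0$ on some interval $(0,x_0]$. Let $\widehat\phi_\beta$ be the solution of \eqref{ode} that equals $(\beta-G)M$ there. The difference $D=\widehat\phi_\beta-\phi_*$ is positive on $(0,x_0]$, and $D'\ge(\beta-\beta^*)m'$ wherever $D\ge0$. Hence $D\ge(\beta-\beta^*)M$ everywhere. Since $\phi_*(\infty)=0$, we get $\widehat\phi_\beta>0$ near $\infty$.

Lemma~\ref{lem:comp}(c) thus applies to both solutions. Let $I\subset(0,\infty)$ be a non-degenerate compact interval. By \eqref{upper} with $\varepsilon<\beta-\beta^*$, we have $v(t,\cdot)-\beta t\to-\infty$ uniformly on $I$. For large $t$, each of the two functions $z(t,\cdot)$ therefore lies below its level $\lambda_0$ on $I$, and so is monotone there. This means that
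\[
S'\phi_\beta\le v_x(t,\cdot)\le S'\widehat\phi_\beta\qquad\text{on $I$, for all large $t$.}
\]
As $\beta\downarrow\beta^*$, both bounds tend to $S'\phi_*$ uniformly on $I$, by Lemma~\ref{lem:phi} and by continuous dependence in \eqref{ode}. This proves the first claim.

If $\mu$ is unimodal, then $\mu(b^*)>\beta^*$ by Lemma~\ref{lem:uni}. By \eqref{mono}, $\phi_*(b^*-\delta)>0>\phi_*(b^*+\delta)$ for all small $\delta>0$. The same signs hold for $v_x(t,\cdot)$ when $t$ is large, and then $|b(t)-b^*|\le\delta$.
\end{proof}

\section{Illustration}\label{sec:ill}

Consider first a population with a weak Allee effect,
\[
\mu(x)=x(1-x)(r+\gamma x),\qquad\sigma(x)=\sigma_0x,\qquad\gamma>r>\sigma_0^2/2>0.
\]
Near $0$ we have $S'(x)\asymp x^{-2r/\sigma_0^2}$, and Assumption~\ref{ass}(i)--(ii) holds. The drift is strictly unimodal, since $\mu'$ has exactly one positive zero. It is strictly convex near $0$, so by Proposition~\ref{prop:value}(c), $V(t,\cdot)$ is not concave for small $t$. Nevertheless, as $\mu(0)=0$, Theorems~\ref{thm:finite} and~\ref{thm:limit} apply in full to every quota. The optimal threshold moves continuously within $[x_H,x']$, starting at $x^*$ and tending to $b^*$ as the remaining time grows. For a constant quota, $m_0$ has infinite mass near $0$, so even the ergodic statement lies outside the hypotheses of \cite{EMS}.

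The second example separates the two unimodality conditions. For $\omega\ge1$, let $\sigma(x)=\sqrt2\,x$ and
\begin{align*}
g(x)&=xe^{-x}\exp\Big(\frac12\int_0^x\Big(\frac1y-1\Big)\sin(\omega y)\,dy\Big),\\
\mu(x)&=g(x)+x(1-x)\Big(1+\frac12\sin(\omega x)\Big).
\end{align*}
Then $g'/g=(1/x-1)(1+\frac12\sin\omega x)$, so $g$ is strictly unimodal and $\mu/a=g/x^2+g'/g$. Put $N(x)=\exp\int_1^xg(y)y^{-2}\,dy$. This function is bounded, and $N(x)\asymp x$ near $0$. With $C=1/g(1)$, we find $1/S'=CgN$ and $M=CN$. Hence Assumption~\ref{ass}(i)--(ii) holds, and $G=g$.

The drift has infinitely many local maxima. For large $\omega$, arbitrarily many of them lie in $(0,1)$, where $\mu>0$. By Theorem~\ref{thm:ergodic}, a positive threshold still maximizes the ergodic yield for every quota. On the other hand, the proportional quota $k(x)=x$ is safe, because the coefficients of $X^0$ are $O(x)$ near $0$. For this quota, Theorem~\ref{thm:finite} shows that no threshold strategy is optimal on any finite horizon.

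\end{document}
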